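# Minimal Interaction Search: A Direct Analysis of DoubleGreedy

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-way search, a user is led to one of $n$ items by a series of menus, each of which offers $k$ out of $m$ item categories and the option *Other*. Bhamidipati, Kveton, and Muthukrishnan proposed the algorithm `DoubleGreedy` for this problem. Their main theorem says that it asks at most $\mathsf{OPT}_k\frac{e}{e-1}\ln(n-1)$ questions and computes each with $O(km^2)$ set operations. Here $\mathsf{OPT}_k$ is the optimal worst-case number of questions, assumed finite, and $n\ge3$, which the bound needs. We give a short proof that uses no outside result. It needs neither the best possible question nor the $(1-1/e)$ guarantee for maximum coverage. When $\mathsf{OPT}_k\ge2$, it also improves the bound to $(\mathsf{OPT}_k+1)\ln(n-1)$.

## 1 Introduction

A catalog of movies or books can be browsed through menus of categories. A small screen holds only a few categories, and each new menu costs the user another interaction. So the menus should be short, and few of them should suffice to reach any item.

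Bhamidipati, Kveton, and Muthukrishnan (2013), whom we call BKM, modeled this task as a question-answering game and designed `DoubleGreedy` to play it. Their analysis passes through the best question, the one whose least informative answer eliminates the most items. They first analyze an ideal algorithm that always asks this question. Then they invoke the $(1-1/e)$ guarantee for greedy maximum coverage to approximate the best question when the size of its largest category is known. Next they remove that assumption by enumeration. Finally, they repeat the first analysis with approximate questions.

This paper makes two contributions. First, we replace this chain by one counting argument, which compares the question that is actually asked with the optimal strategy. Suppose that the least informative answer to this question eliminates $g$ items. We set aside at most $g$ candidates, and then answer every question of the optimal strategy so that at most $g$ of the other candidates are eliminated. Hence there are at most $(\mathsf{OPT}_k+1)g+1$ candidates in total. The only estimate that we need for greedy covering is that one of its $k$ steps gains no more than the average.

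Second, the same argument sharpens the theorem. For $n\ge3$ and finite $\mathsf{OPT}_k\ge2$, the coefficient $\frac{e}{e-1}\mathsf{OPT}_k$ drops to $\mathsf{OPT}_k+1$. The algorithm is unchanged.

## 2 Minimal interaction search

This section recalls the model of BKM. The user has a target item in mind and answers truthfully. If several categories in a menu apply, the user may choose any of them.

### 2.1 Multi-way search problem

The *hypothesis space* $\mathcal H$ consists of $n$ items, and $\mathcal S$ is a family of $m$ subsets of $\mathcal H$, the *item categories*. Any two items are separated by some category. A *question* $\mathcal A=(A_1,\dots,A_k)$ consists of $k$ categories, and it *covers* the items in their union. The user responds with a category $A_i$ that contains the target, or with *Other* if the target is not covered.

The answer $A_i$ *eliminates* the items outside $A_i$, and the answer *Other* eliminates the covered items. The *version space* $U_t$ is the set of items that survive the first $t$ answers, with $U_0=\mathcal H$. It always contains the target, and the search ends when $|U_t|=1$. We write $\mathsf{OPT}_k$ for the least number of questions within which some strategy ends the search, for all targets and all truthful answers.

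BKM take the categories in a question to be distinct, and do not specify what their algorithm does when fewer than $k$ are eligible. One can either skip such a case or permit repeated categories, which amounts to permitting shorter menus. Our proof holds word for word under both conventions. With repetitions, $\mathsf{OPT}_k\le n-1$, because a category that separates two surviving items can be offered alone. Without them, it may be that no strategy solves the problem. We assume throughout that $\mathsf{OPT}_k$ is finite.

## 3 Algorithm

The *minimum eliminated space* of a question $\mathcal A$ in a version space $U$ is

$$
f_U(\mathcal A)=\min\Big\{\,|U\setminus A_1|,\ \dots,\ |U\setminus A_k|,\ \big|U\cap(A_1\cup\dots\cup A_k)\big|\,\Big\}. \tag{1}
$$

Every answer to $\mathcal A$ eliminates at least $f_U(\mathcal A)$ items of $U$.

**Algorithm 1** (`DoubleGreedy`, due to BKM). Start with $U=\mathcal H$ and repeat while $|U|>1$:

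1. For each $L\in\{|S\cap U|:S\in\mathcal S\}$, let $\mathcal S_L=\{S\in\mathcal S:|S\cap U|\le L\}$. If a question can be formed from $\mathcal S_L$, build one, $\mathcal A_L$, in $k$ greedy steps. Each step adds a category of $\mathcal S_L$ that contains the most items of $U$ not yet covered.
2. Ask a question $\mathcal A^g$ that maximizes $f_U$ among the questions $\mathcal A_L$.
3. Remove from $U$ the items that the answer eliminates.

Ties are broken arbitrarily. As in BKM, running times charge one unit for an operation on sets of items, such as counting the uncovered items in a category. With bit vectors, one such operation takes $O(n)$ bit operations.

## 4 Analysis

The first paragraph of the following theorem is Theorem 1 of BKM. The second is our sharpening.

**Theorem 1.** *Let $n\ge3$ and let $\mathsf{OPT}_k$ be finite. Then* `DoubleGreedy` *finds every target in at most*

$$
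\mathsf{OPT}_k\,\frac{e}{e-1}\,\ln(n-1)
$$

*questions, and computes each question with $O(km^2)$ set operations.*

*More precisely, it asks one question if $\mathsf{OPT}_k=1$, and at most $(\mathsf{OPT}_k+1)\ln(n-1)$ questions if $\mathsf{OPT}_k\ge2$.*

BKM do not state the condition $n\ge3$, but it is necessary. For $n=2$ the bound is zero, which no algorithm can meet. In that case `DoubleGreedy` asks exactly one question, by Proposition 1 below.

The proof has two steps. We show that every question eliminates a fixed fraction of the remaining wrong items, and then we count the questions. We abbreviate $T=\mathsf{OPT}_k$.

**Proposition 1.** *Let $\mathcal A^g$ be the question asked in version space $U$, and let $g=f_U(\mathcal A^g)$. Then*

$$
|U|-1\le(T+1)\,g.
$$

**Proof:** Call a category $S$ *large* if $|U\setminus S|\le g$, and *small* otherwise. Call a question *small* if all its categories are small. We first find a set $C\subseteq U$ such that

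$$
|C|\le g,\quad\text{and every small question covers at most $g$ items of }U\setminus C. \tag{2}
$$

If there is no small question, take $C=\emptyset$. Otherwise, let $L$ be the largest value of $|S\cap U|$ over small categories $S$. Then $\mathcal S_L$ is exactly the family of small categories, and the algorithm builds $\mathcal A_L$. Let $C$ be the part of $U$ that $\mathcal A_L$ covers. We have $f_U(\mathcal A_L)\le g$ by the choice of $\mathcal A^g$, while the first $k$ terms in (1) exceed $g$. Hence $|C|\le g$. So one of the $k$ greedy steps gained at most $g/k$ items. At that step, and therefore also at the end, no small category had more than $g/k$ uncovered items in $U$. This gives (2).

Now play against the optimal strategy: *choose a large category if one is offered, and answer Other if not.* Each answer eliminates at most $g$ items of $U\setminus C$, by the definition of large in the first case and by (2) in the second. Within $T$ answers, at most one item survives. Indeed, if two items survived $T$ answers, these answers would be truthful for both, and the strategy would have failed. Therefore

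$$
|U|=|C|+|U\setminus C|\le g+(Tg+1).\qquad\blacksquare
$$

**Proof of Theorem 1:** Let $x_t=|U_t|-1$. By Proposition 1, each question gives

$$
x_t\le\Big(1-\frac1{T+1}\Big)x_{t-1}\le e^{-1/(T+1)}\,x_{t-1}.
$$

So the integers $x_t$ decrease strictly until they reach $0$, say at time $q$, when only the target remains.

Suppose that $T\ge2$. If $q\ge2$, then $2\le x_{q-2}\le(n-1)e^{-(q-2)/(T+1)}$. This gives the first inequality below, which is trivial for $q=1$ because $n\ge3$:

$$
q\;\le\;2+(T+1)\ln\frac{n-1}{2}\;\le\;(T+1)\ln(n-1)\;\le\;T\,\frac{e}{e-1}\,\ln(n-1).
$$

The second inequality uses $(T+1)\ln2\ge3\ln2>2$, and the third uses $\frac{T+1}{T}\le\frac32<\frac{e}{e-1}$.

Suppose that $T=1$. The optimal question then covers at least $n-1$ items with categories of size at most one. So $L=1$ is tried in the first round. On such categories, each greedy step covers a new item whenever one is available, so $\mathcal A_1$ also covers at least $n-1$ items. Hence $f_{\mathcal H}(\mathcal A^g)\ge f_{\mathcal H}(\mathcal A_1)\ge n-1$, and $q=1<\frac{e}{e-1}\ln2\le\frac{e}{e-1}\ln(n-1)$.

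Finally, each round tries at most $m$ values of $L$. Each value takes $k$ greedy steps, and each step examines at most $m$ categories. This is $O(km^2)$ set operations. $\blacksquare$

## 5 Related work

The closest work is BKM, to whom the problem, the algorithm, the function $f_U$, and the $\frac{e}{e-1}$ bound are due. Theirs is the only earlier proof of the theorem that we know. Later work on interactive search includes Wen et al. (2013), who learn a search policy from repeated interactions, and Kveton and Berkovsky (2016), whose full text we have not consulted.

Both ingredients of Proposition 1 are classical. The first is to play uninformative answers against the optimal strategy and deduce geometric progress. This is the usual worst-case analysis of generalized binary search (Dasgupta, Lee, and Long 2003), and BKM use it as well. Hanneke (2006) and Guillory and Bilmes (2010) apply it to questions with several valid answers. The second is that the gain of a greedy step bounds the gain of every set from then on. This underlies the analysis of greedy covering and submodular maximization (Johnson 1974; Nemhauser, Wolsey, and Fisher 1978).

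Our contribution is the way in which they are combined. We read the size threshold off the value $g$ that the algorithm attains, and we set the greedy cover $C$ aside before the adversary plays. Applied to one question at a time, (2) says only that a small question covers at most $2g$ items of $U$. This would give the coefficient $2\,\mathsf{OPT}_k$, which is too weak for the theorem. But $C$ is the same for all questions, so it needs to be counted only once.

Chen and Krause (2013) analyze greedily built batches of queries in active learning, where every query in a batch is answered. Simple analyses for optimal decision trees were recently given by Zhuo and Nagarajan (2025) for expected cost, and by Szyfelbein (2026) for average and worst-case cost. They concern other algorithms, and explicitly listed tests whose outcomes partition the hypotheses. The latter also relies on the $(1-1/e)$ guarantee for maximum coverage.

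## 6 Conclusions

The guarantee for `DoubleGreedy` rests on one inequality, $|U|-1\le(\mathsf{OPT}_k+1)f_U(\mathcal A^g)$, which follows from one averaging step and one rule for answering questions. For $n\ge3$ and finite $\mathsf{OPT}_k\ge2$, it bounds the number of questions by $(\mathsf{OPT}_k+1)\ln(n-1)$. This is only $\ln(n-1)$ more than the bound that BKM give for the ideal algorithm, which finds the best question exactly in every round.
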